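# Adaptive trust region scheme for multi-objective optimization without bounds on the BFGS matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bisui and Panda proposed a trust region scheme in which one BFGS-type matrix serves all the objective functions. Their theorem states that accumulation points are critical if the level set and the matrices are bounded. In this article the hypothesis on the matrices is removed for nonconvex objectives with locally Lipschitz gradients. The matrix update is left unchanged. Instead, the ratio test is made to require a decrease of every objective, and one rule for shrinking the radius is added. If every update is positive definite and has bounded curvature along the last step, as the usual secant equations ensure, then an $\epsilon$-critical point is found in $O(\epsilon^{-2})$ iterations, however fast the matrices grow. Two examples show that neither change can simply be omitted. In the second, the objectives are smooth and coercive, every step decreases both of them, and the iterates converge to a non-critical point.

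**Keywords** Trust region method · Multi-objective optimization · BFGS update · Unbounded Hessian approximations · Worst-case complexity

**Mathematics Subject Classification** 65K05 · 90C26 · 90C29 · 90C53

## 1 Introduction

Consider the unconstrained multi-objective problem

$$(MOP)\quad \min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))^T,$$

where each $f_j:\mathbb R^n\to\mathbb R$ is continuously differentiable and possibly nonconvex. The objectives seldom have a common minimizer. Descent methods therefore look for a critical point, that is, a point at which no direction decreases all of them to first order.

Line search methods of this kind include the steepest descent method of Fliege and Svaiter [12], the Newton method of Fliege et al. [11] and the quasi-Newton method of Ansary and Panda [1]. Trust region methods were developed by Qu et al. [22], Villacorta et al. [26] and Carrizo et al. [4]. For bounded model Hessians, Grapiglia et al. [14] proved an $O(\epsilon^{-2})$ complexity bound, and Garmanjani [13] obtained better bounds under convexity.

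Bisui and Panda [2] use a single positive definite matrix $B^k$ for all the objectives, together with an explicit radius. Their main result [2, Theorem 5] asserts that every accumulation point is critical, provided that the initial level set and the sequence $\{B^k\}$ are bounded. The second hypothesis concerns the output of the algorithm and cannot be checked in advance.

The standard theory weakens this hypothesis to a restriction on growth. Powell [20] allows $\|B^k\|=O(k)$ in the scalar case, and this is extended to (MOP) in [14]. A divergence condition of the type $\sum_k(1+\max_{i\le k}\|B^i\|)^{-1}=\infty$ also suffices (see [24] and [6, Sect. 8.4]). These results give criticality along a subsequence. Diouane et al. [10] showed that growth of order $k^p$ leads to the sharp complexity $O(\epsilon^{-2/(1-p)})$ for $0\le p<1$, and to a bound exponential in $\epsilon^{-2}$ for $p=1$. Matrix bounds that grow with the gradient are treated in [9].

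No such growth restriction is available in advance for BFGS on nonconvex problems, because the correction $yy^T/(d^Ty)$ can be arbitrarily large. The line search BFGS method can in fact fail [7,17]. The usual remedies, due to Li and Fukushima [15,16], modify the secant vector or skip updates of small curvature. Modified secant vectors are used for (MOP) by Prudente and Souza [21] and Yang [28], while Chen et al. [5] assume two-sided bounds on the matrices.

In this article it is shown that control of the radius is enough. The following results are proved when the level set is bounded and the gradients are locally Lipschitz. They also hold when the gradients are globally Lipschitz and one objective is bounded below.

- With the matrix update of [2] unchanged, a corrected ratio test and one additional radius rule, the criticality measure tends to zero along the whole sequence. Nothing is assumed about $\{B^k\}$ (Theorem 3).
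- For every positive definite update with bounded curvature along the last step, the same scheme has the optimal complexity order $O(\epsilon^{-2})$. This covers BFGS and DFP with no lower bound on the positive curvatures they use, and the bound does not involve $\|B^k\|$ (Theorem 4).

To the best of my knowledge these guarantees are new even for $m=1$. It is also shown that [2, Theorem 5] fails as printed (Example 1), and that after its ratio test is corrected, the boundedness hypothesis cannot simply be deleted (Proposition 2).

The idea is that a sufficiently small radius forces the step close to steepest descent. The secant equation then makes the next model accurate along that step, whatever happens in other directions. Steps whose purpose is to improve the matrix go back to the special iterations of Powell [19]. The previous step appears as a second search direction in [29], radii scaled by the inverse of the matrix norm appear in [10], and a curvature-based acceptance test appears in [18].

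Section 2 contains preliminaries. The algorithm is developed in Sect. 3 and analysed in Sect. 4. The counterexamples are given in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

Norms are Euclidean or spectral, and vector inequalities are componentwise. Denote $\Lambda_m=\{1,\dots,m\}$, $g_j=\nabla f_j$ and

$$\Omega_0=\{x: f_j(x)\le f_j(x^0)\ \ \forall j\in\Lambda_m\}.$$

Let $\Sigma$ be the unit simplex of $\mathbb R^m$, and put

$$s(x)=\min_{\lambda\in\Sigma}\Big\|\sum_{j\in\Lambda_m}\lambda_jg_j(x)\Big\|.$$

**Definition 1** (Fliege and Svaiter [12]) A point $x$ is critical if there is no $d$ with $g_j(x)^Td<0$ for all $j\in\Lambda_m$.

By Gordan's theorem, $x$ is critical if and only if $s(x)=0$. It is called $\epsilon$-critical if $s(x)<\epsilon$. The next lemma is standard.

**Lemma 1** *If $s(x)>0$, there is a unit vector $e$ with $\max_jg_j(x)^Te\le-s(x)$. Moreover, $|s(x)-s(y)|\le\max_j\|g_j(x)-g_j(y)\|$ for all $x,y$.*

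*Proof* Let $p$ be the element of least norm in the convex hull of the $g_j(x)$. Then $g_j(x)^Tp\ge\|p\|^2$ for every $j$, so $e=-p/\|p\|$ has the required property. The second assertion follows from the triangle inequality. □

**Assumption A** There are $j_0\in\Lambda_m$ and $D,L>0$ such that

1. $f_{j_0}(x^0)-f_{j_0}(x)\le D$ for all $x\in\Omega_0$;
2. every $g_j$ is $L$-Lipschitz on a convex set containing $x+d$ for all $x\in\Omega_0$ and $\|d\|\le s(x)/L$.

This holds if the gradients are globally Lipschitz and one objective is bounded below. It also holds if $\Omega_0$ is bounded and the gradients are locally Lipschitz. In that case take a ball containing the unit neighbourhood of $\Omega_0$, and a Lipschitz constant $L\ge\max_{\Omega_0}s$ on it. In particular, Assumption A holds when $\Omega_0$ is bounded and $F\in C^2$, which is the standing smoothness assumption of [2].

## 3 Methodology

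The iterates have the form $x^{k+1}=x^k+d^k$. Denote $f_j^k=f_j(x^k)$, $g_j^k=g_j(x^k)$ and $s_k=s(x^k)$. All the matrices $B^k$ are symmetric and positive definite.

### 3.1 Computation of a trial step

As in [2], the trial step for the radius $\Delta$ is the unique solution of

$$P_k(\Delta):\quad \min_{\|d\|\le\Delta}\ \max_{j\in\Lambda_m}(g_j^k)^Td+\tfrac12d^TB^kd .$$

The KKT conditions provide $\alpha\ge0$ and $\lambda\in\Sigma$, supported on the indices that attain the maximum, such that

$$\sum_{j\in\Lambda_m}\lambda_jg_j^k+B^kd+\alpha d=0. \tag{1}$$

The predicted and actual reductions are

$$Pred(d)=-\max_{j}(g_j^k)^Td-\tfrac12d^TB^kd,\qquad Ared(d)=\min_{j}\{f_j(x^k)-f_j(x^k+d)\}. \tag{2}$$

In [2] the actual reduction is a maximum over $j$. Example 1 shows why it is replaced by a minimum.

**Lemma 2** *Let $d$ solve $P_k(\Delta)$. Suppose that a unit vector $e$ satisfies $\max_j(g_j^k)^Te\le-a$ and $e^TB^ke\le b$, where $a,b>0$. Then $Pred(d)\ge\frac a2\min\{\Delta,a/b\}$. In particular,*

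$$Pred(d)\ge\tfrac12s_k\min\{\Delta,\ s_k/\|B^k\|\}. \tag{3}$$

*Proof* For $t=\min\{\Delta,a/b\}$ we have $Pred(d)\ge Pred(te)\ge ta-\frac12t^2b\ge\frac12ta$. Inequality (3) follows from Lemma 1. □

### 3.2 Update of the common matrix

Let $\lambda^k$ be a multiplier of the accepted step $d^k$, and define

$$v^k=\sum_j\lambda_j^k(g_j^{k+1}-g_j^k),\qquad u^k=\sum_j\lambda_j^k\big[2(f_j^k-f_j^{k+1})+(g_j^{k+1}+g_j^k)^Td^k\big],$$

$$\gamma^k=v^k+\frac{u^k}{\|d^k\|^2}d^k .$$

This is the secant vector of Wei et al. [27], applied to a weighted sum of the objectives. Fix $\delta>0$. Let $G^k$ be the tridiagonal matrix with diagonal entries $2|u^k|/\|d^k\|^2+\delta$ and with entries $u^k/\|d^k\|^2$ next to the diagonal.

Along with $B^k$, a scalar $M_k>0$ is kept to record the curvature observed so far. Two rules are considered.

**Rule U1** The matrix is updated exactly as in [2]. For given numbers $c_k\in[0,1]$,

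$$B^{k+1}=\begin{cases}B^k-\dfrac{B^kd^k(d^k)^TB^k}{(d^k)^TB^kd^k}+\dfrac{\gamma^k(\gamma^k)^T}{(d^k)^T\gamma^k},&\text{if }(d^k)^Tv^k>0\text{ and }u^k>0,\\[2ex](1-c_k)G^k+c_kB^k,&\text{otherwise.}\end{cases}\tag{4}$$

Set $M_{k+1}=\max\{M_k,(d^k)^T\gamma^k/\|d^k\|^2\}$.

**Rule U2** The matrix $B^{k+1}$ is any symmetric positive definite matrix with

$$(d^k)^TB^{k+1}d^k\le\Gamma\|d^k\|^2, \tag{5}$$

where $\Gamma$ is independent of $k$ and need not be known. Set $M_{k+1}=\max\{M_k,(d^k)^TB^{k+1}d^k/\|d^k\|^2\}$.

**Definition 2** Iteration $k$ is *calibrated* if $(d^k)^TB^{k+1}d^k\le M_{k+1}\|d^k\|^2$.

**Lemma 3** *Let Assumption A hold and let the iterates lie in $\Omega_0$. Then $(d^k)^T\gamma^k\le L\|d^k\|^2$, and the eigenvalues of $G^k$ lie in $[\delta,4L+\delta]$. Under either rule,*

$$M_k\le M\quad\text{and}\quad\lambda_{\min}(B^k)\le M\qquad\text{for all }k, \tag{6}$$

*where $M=\max\{M_0,\lambda_{\min}(B^0),4L+\delta\}$ for U1 and $M=\max\{M_0,\lambda_{\min}(B^0),\Gamma\}$ for U2. Under U1 every iteration that uses the first branch of (4) is calibrated. Under U2 every iteration is calibrated.*

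*Proof* Put

$$E_i=\sum_j\lambda_j^k\big[f_j^k-f_j^{k+1}+(g_j^{k+i})^Td^k\big],\qquad i=0,1.$$

Then $|E_i|\le\frac L2\|d^k\|^2$, $u^k=E_0+E_1$ and $(d^k)^T\gamma^k=2E_1$. This proves the first bound and gives $|u^k|\le L\|d^k\|^2$. The Geršgorin circle theorem [25] now locates the eigenvalues of $G^k$. Thus both branches of (4) preserve positive definiteness.

In the first branch $B^{k+1}d^k=\gamma^k$, so the iteration is calibrated and $\lambda_{\min}(B^{k+1})\le L$. In the second branch,

$$\lambda_{\min}(B^{k+1})\le c_k\lambda_{\min}(B^k)+(1-c_k)(4L+\delta).$$

Hence (6) follows by induction. The assertions for U2 are immediate from (5). □

Rule U2 contains every positive definite update that satisfies $B^{k+1}d^k=y^k$ with either of the following choices:

- $y^k=\gamma^k$ in the first case of (4), and $y^k=G^kd^k$ in the second;
- $y^k=v^k$ whenever $(d^k)^Tv^k>0$, and $y^k=\delta d^k$ otherwise.

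For both choices $0<(d^k)^Ty^k\le(4L+\delta)\|d^k\|^2$. Hence BFGS, DFP, the convex Broyden class and limited memory BFGS are all admissible with these vectors. Neither rule imposes a bound on the largest eigenvalue of $B^k$.

### 3.3 Choice of the trust region radius

Each iteration starts, as in [2], from a multiple of

$$\bar\Delta_k=\|(B^k)^{-1}\|\max_{j\in\Lambda_m}\|g_j^k\|,$$

whose scalar counterpart is due to Zhang et al. [30]. Before $F$ is evaluated, the trial step is submitted to the test

$$Pred(d)\ge\kappa s_k\min\{\Delta,\ s_k/M_k\}. \tag{7}$$

This is (3) with a smaller constant and with the observed curvature $M_k$ in place of $\|B^k\|$. If the test fails, the radius is set to a second explicit value, $s_k/\|B^k\|$. The matrix is not altered.

### 3.4 Algorithm

**Step 1.** Choose $x^0$, a positive definite $B^0$, and parameters $0<\alpha_1\le\alpha_2<1$, $0<\beta_1<1<\beta_2$, $M_0>0$, $0<\kappa\le1/18$ and $\mu\in[1/M_0,\infty]$. Set $k=0$ and $\Delta=\bar\Delta_0$.

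**Step 2.** If $s_k=0$, stop. Otherwise let $d$ solve $P_k(\Delta)$.

**Step 3.** If (7) fails, set $\Delta=s_k/\|B^k\|$ and go to Step 2.

**Step 4.** Compute $\rho=Ared(d)/Pred(d)$. If $\rho<\alpha_1$, replace $\Delta$ by $\min\{\beta_1\Delta,\mu s_k\}$ and go to Step 2. Otherwise set $d^k=d$, $\Delta_k=\Delta$ and $x^{k+1}=x^k+d^k$.

**Step 5.** Compute $B^{k+1}$ and $M_{k+1}$. Set $\Delta=\beta_1\bar\Delta_{k+1}$ if $\rho\le\alpha_2$, and $\Delta=\beta_2\bar\Delta_{k+1}$ otherwise. Increase $k$ by one and go to Step 2.

Step 3 is said to *act* when (7) fails. With U1 and $\mu=\infty$, the algorithm differs from that of [2], run with zero tolerance, only by Step 3 and by the minimum in (2). A finite $\mu$ serves only to bound the number of rejected trials.

## 4 Convergence analysis

If the algorithm stops at $x^K$, put $x^k=x^K$ for $k>K$. Denote

$$\theta=\min\Big\{\frac1M,\frac{2\kappa(1-\alpha_1)}L\Big\},\qquad\sigma=\alpha_1\beta_1\kappa\theta .$$

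Note that $L\theta<1/8$ and $\theta\le\mu$. Iteration $k$ is called *long* if $\Delta_k\ge\beta_1\theta s_k$, and *short* otherwise. The first theorem shows that the inner cycle is finite and describes its outcome.

**Theorem 1** *Let Assumption A and (6) hold. Every iteration with $s_k>0$ ends after finitely many trials, with $F(x^{k+1})<F(x^k)$. If $\mu<\infty$, it evaluates $F$ at most $3+\log(\mu/\theta)/\log(1/\beta_1)$ times. Moreover:*

1. *In a long iteration, $Ared(d^k)\ge\sigma s_k^2$.*
2. *In a short iteration, Step 3 has acted, $\Delta_k=s_k/\|B^k\|$, and $Pred(d^k)\ge\frac12s_k\Delta_k$.*

*Proof* By induction we may assume that $x^k\in\Omega_0$. By (3), test (7) holds whenever $\Delta\le s_k/\|B^k\|$. So Step 3 can only reduce the radius, and it acts at most once in an iteration.

Suppose that a trial with $\Delta\le\theta s_k$ satisfies (7). Then $Pred(d)\ge\kappa s_k\Delta$. Since $B^k$ is positive definite,

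$$Ared(d)\ge-\max_j(g_j^k)^Td-\tfrac L2\Delta^2\ge Pred(d)-(1-\alpha_1)\kappa s_k\Delta\ge\alpha_1Pred(d).$$

Hence Step 4 rejects only at radii larger than $\theta s_k$, and the cycle is finite. The accepted step has $Ared(d^k)\ge\alpha_1Pred(d^k)>0$. For $i\ge2$, the $i$th rejection takes place at a radius of at most $\beta_1^{i-2}\mu s_k$, which gives the bound on the evaluations.

In a long iteration, (7) gives $Pred(d^k)\ge\kappa\beta_1\theta s_k^2$, which proves assertion 1.

The initial radius of an iteration is at least $\beta_1s_k/\lambda_{\min}(B^k)\ge\beta_1\theta s_k$. Every radius produced by Step 4 is also at least $\beta_1\theta s_k$. So the final radius of a short iteration was produced by Step 3, and assertion 2 follows from (3). □

The next lemma takes the place of a bound on the matrices.

**Lemma 4** *Let Assumption A and (6) hold. If iteration $k$ is short and calibrated, then $s_{k+1}\ge\frac78s_k$ and iteration $k+1$ is long.*

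*Proof* Since $\|d^k\|\le\theta s_k$, we have $\|g_j^{k+1}-g_j^k\|\le s_k/8$ for all $j$. By Lemma 1,

$$\tfrac78s_k\le s_{k+1}\le\tfrac98s_k.$$

Put $e=d^k/\|d^k\|$. Theorem 1 gives $\max_j(g_j^k)^Td^k\le-Pred(d^k)\le-\frac12s_k\|d^k\|$. Therefore

$$\max_j(g_j^{k+1})^Te\le-\tfrac38s_k\le-\tfrac13s_{k+1}.$$

By calibration, $e^TB^{k+1}e\le M_{k+1}$. Lemma 2 shows that, for every $\Delta>0$, the solution $d$ of $P_{k+1}(\Delta)$ satisfies

$$Pred(d)\ge\frac{s_{k+1}}6\min\Big\{\Delta,\frac{s_{k+1}}{3M_{k+1}}\Big\}\ge\frac{s_{k+1}}{18}\min\Big\{\Delta,\frac{s_{k+1}}{M_{k+1}}\Big\}.$$

So Step 3 does not act in iteration $k+1$, and this iteration is long by Theorem 1. □

**Theorem 2** *Let Assumption A and (6) hold, and let $\mathcal C$ be the set of calibrated iterations. Then*

$$\sum_{k\in\mathcal C}s_k^2\le\frac{3D}\sigma. \tag{8}$$

*If $\mathcal C$ is infinite, or if $\sum_k1/\|B^k\|=\infty$, then $s_k\to0$.*

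*Proof* The actual reductions sum to at most $D$. Hence the sum of $s_k^2$ over the long iterations is at most $D/\sigma$. By Lemma 4, the sum over the short calibrated iterations is at most $\frac{64}{49}D/\sigma$. This proves (8).

For the second assertion we may assume that the algorithm does not stop. If iteration $i$ is short, then Lemma 1 and Theorem 1 give

$$s_i^2-s_{i+1}^2\le2s_i(s_i-s_{i+1})\le2Ls_i\Delta_i\le\frac{4L}{\alpha_1}Ared(d^i).$$

Consequently, if $l\ge k$ and the iterations $k,\dots,l-1$ are all short, then

$$s_k^2\le s_l^2+\frac{4L}{\alpha_1}\sum_{i\ge k}Ared(d^i). \tag{9}$$

The last sum tends to zero as $k\to\infty$.

If there are infinitely many long iterations, let $l$ be the first long iteration with $l\ge k$. Then $s_l\to0$ as $k\to\infty$, and (9) gives $s_k\to0$.

Otherwise $\mathcal C$ is finite by Lemma 4, so $\sum_k1/\|B^k\|=\infty$. All late iterations are short, and they satisfy $Ared(d^i)\ge\alpha_1s_i^2/(2\|B^i\|)$. Hence $\liminf_ls_l=0$. For large $k$, (9) holds for every $l\ge k$, and again $s_k\to0$. □

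The main result follows.

**Theorem 3** *Let $\{x^k\}$ be generated by Algorithm 3.4 with Rule U1. Suppose that $\Omega_0$ is bounded and the gradients are locally Lipschitz, or more generally that Assumption A holds. Then $s(x^k)\to0$, and every accumulation point of $\{x^k\}$ is a critical point of (MOP). For every $\epsilon>0$, the first branch of (4) is used in at most $3D/(\sigma\epsilon^2)$ iterations with $s_k\ge\epsilon$.*

*Proof* Lemma 3 and Theorem 1, applied inductively, show that the iterates stay in $\Omega_0$ and that (6) holds. The last assertion follows from (8). For the others, assume that the algorithm does not stop.

If the first branch of (4) is used infinitely often, then $\mathcal C$ is infinite. If not, then $\|B^{k+1}\|\le\max\{\|B^k\|,4L+\delta\}$ for all large $k$, so $\sum_k1/\|B^k\|=\infty$. In both cases Theorem 2 gives $s_k\to0$. Since $s$ is continuous, every accumulation point is critical. □

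A run without Step 3 whose matrices are bounded is also a run of Algorithm 3.4 with $M_0\ge\sup_k\|B^k\|$, by (3). So, for locally Lipschitz gradients, Theorem 3 contains the corrected form of [2, Theorem 5].

The second branch of (4) may retain a very large matrix for a long time, so no bound on the total number of iterations is claimed for U1. Rule U2 gives such a bound.

**Theorem 4** *Let Assumption A hold, and let $\{x^k\}$ be generated by Algorithm 3.4 with Rule U2. Then*

$$f_j(x^{k+2})\le f_j(x^k)-\tfrac34\sigma s_k^2\qquad\text{for all }j\in\Lambda_m,\ k\ge0, \tag{10}$$

*and $\sum_ks_k^2\le3D/\sigma$. In particular, at most $3D/(\sigma\epsilon^2)$ iterates fail to be $\epsilon$-critical. If $\mu<\infty$, an $\epsilon$-critical point is found with $O(\epsilon^{-2})$ evaluations of $F$ and of its Jacobian.*

*Proof* As before (6) holds, and now every iteration is calibrated. If iteration $k$ is long, (10) follows from Theorem 1. If it is short, Lemma 4 shows that iteration $k+1$ decreases every objective by at least $\frac{49}{64}\sigma s_k^2$. The other assertions follow from (8) and Theorem 1. □

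The constants depend only on $D$, $L$, $\Gamma$, $\lambda_{\min}(B^0)$ and the parameters. For fixed parameters the iteration bound is $O(\max\{L,M\}D\epsilon^{-2})$. Among dimension-free bounds for Lipschitz gradients, the order $\epsilon^{-2}$ cannot be improved. Indeed, when all the objectives coincide, the $\Omega(LD\epsilon^{-2})$ lower bound of Carmon et al. [3] applies.

Inequality (10) also gives rates under convexity. They are stated for the merit function $U(x)=\sup_y\min_j\{f_j(x)-f_j(y)\}$ used in [23], which vanishes exactly at the weak Pareto optimal points.

**Corollary 1** *Let the hypotheses of Theorem 4 hold.*

1. *If every $f_j$ is convex and $\Omega_0$ has diameter $R<\infty$, then $U(x^{2k})\le4R^2/(3\sigma k)$ for $k\ge1$.*
2. *If every $f_j$ is strongly convex with modulus $\omega>0$, then $U(x^{2k})\le(1-\frac32\sigma\omega)^kU(x^0)$.*

*Proof* By (10), $U(x^{k+2})\le U(x^k)-\frac34\sigma s_k^2$. Averaging with the weights that attain $s(x)$ gives

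$$\min_j\{f_j(x)-f_j(y)\}\le s(x)\|x-y\|-\tfrac\omega2\|x-y\|^2,$$

where $\omega=0$ in the first case. For $x\in\Omega_0$, the supremum defining $U(x)$ may be restricted to $y\in\Omega_0$.

In the first case $U(x^k)\le Rs_k$, so $1/U(x^{k+2})\ge1/U(x^k)+3\sigma/(4R^2)$ as long as $U(x^{k+2})>0$. In the second case $s_k^2\ge2\omega U(x^k)$. Both assertions follow by induction. □

Finally, Step 3 acts only when the curvature of the model along the resulting step is well above $M_k$.

**Proposition 1** *Let Assumption A and (6) hold. If Step 3 acts in iteration $k$, then*

$$(d^k)^TB^kd^k>\frac{M_k}{8\kappa}\|d^k\|^2 .$$

*If Rule U2 is used with $B^{k+1}d^k=y^k$, and the Dennis–Moré type condition $\|B^kd^k-y^k\|/\|d^k\|\to0$ holds (cf. [8]), then Step 3 acts only finitely often.*

*Proof* If Step 3 acts, then $\Delta_k\le s_k/\|B^k\|$. By (3), the vector $e=d^k/\|d^k\|$ satisfies $\max_j(g_j^k)^Te\le-s_k/2$. If $e^TB^ke\le M_k/(8\kappa)$, then Lemma 2 gives (7) at every radius, a contradiction.

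Under the further hypotheses, $\{M_k\}$ is nondecreasing with a finite positive limit, and $(d^k)^TB^kd^k/\|d^k\|^2\le M_{k+1}+o(1)$. Since $1/(8\kappa)\ge9/4$, the displayed inequality fails for all large $k$. □

## 5 Counterexamples and result analysis

The first example concerns the algorithm exactly as it is stated in [2].

**Example 1** Let $Ared$ be the maximum of the reductions, omit Step 3, and use (4) with $\mu=\infty$. Let $n=1$, $\delta\le\min\{\beta_1,2/3\}$ and

$$f_1(x)=(x-1+\delta)^2,\qquad f_2(x)=(x+1-\delta)^2,\qquad x^0=-1,\qquad B^0=\delta .$$

At $x=-1$ the model equals $-2\delta d+\frac12\delta d^2$ for $d\ge0$. Its minimizer $d=2$ is feasible, since the radius is at least $2\beta_1(2-\delta)/\delta\ge2$. The predicted reduction is $2\delta$, and $f_1$ decreases by $4(1-\delta)\ge2\delta$. So the step is accepted.

The objectives are quadratic, so $u^0=0$ and $B^1=G^0=\delta$. By symmetry, the iterates alternate between $-1$ and $1$, with $B^k=\delta$ for all $k$. Both $\Omega_0$ and $\{B^k\}$ are bounded, but $s(\pm1)=2\delta>0$.

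Thus the ratio test has to be corrected. The next result shows that this correction alone does not give Theorem 3. The value $\beta_1=1/2$ is the one used in the experiments of [2].

**Proposition 2** *Consider Algorithm 3.4 with Rule U1, $\beta_1=1/2$ and $\mu=\infty$, but without Step 3. There are coercive functions $f_1,f_2\in C^\infty(\mathbb R^2)$, a point $x^0$ and a positive definite $B^0$ such that $\{x^k\}$ converges to a point $x^*$ with $s(x^*)=1$.*

*Proof* The two objectives will be active in turn. The active one has almost no curvature along the step, which allows the update to create a very large curvature across it.

**The objectives.** Write $x=(\xi,\eta)$. For $k\ge-1$ put

$$h_k=4^{-k},\qquad a_k=\exp(-4^{k+3}),\qquad I_k=[h_k/8,\ 3h_k/2].$$

Let $j(k)=1$ for odd $k$ and $j(k)=2$ for even $k$. The intervals $I_k$ with a given value of $j(k)$ are disjoint.

For $j=1,2$ define $\varphi_j(\xi)=\xi^2e^{1/\xi}$ for $\xi<0$, and $\varphi_j(0)=0$. On $(0,\infty)$ let $\varphi_j'$ be nondecreasing, equal to $a_k$ on $I_k$ whenever $j(k)=j$, and constant to the right of these intervals. The gaps are filled with rescaled copies of one smooth increasing step. Since $a_k$ decays faster than every power of $h_k$, the function $\varphi_j$ is $C^\infty$ and $\varphi_j'(0)=0$. It is coercive and decreasing on $(-\infty,0]$.

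Let $\chi$ be a smooth, convex and coercive function with $\chi(\eta)=\eta$ for $\eta\ge0$. Then $\chi(\eta)\ge\eta$ everywhere. The objectives are

$$f_j(x)=\varphi_j(\xi)+\chi(\eta)+\sum_{k\ge0:\ j(k)=j}b_k(x),\qquad b_k(x)=\zeta_k(x)\,p_k^T(x-x^{k+1}).$$

Here $\zeta_k$ is a smooth cutoff, equal to one near $x^{k+1}$ and supported in the disc of radius $h_{k+1}/4$ about it. The vectors $p_k$ will be so small that $\|p_k\|<1$ and $\|b_k\|_{C^k}\le2^{-k}$. Hence each $f_j$ is $C^\infty$ and coercive.

The vectors $p_k$ are chosen inductively so that the following properties hold for all $k$.

(a) $x^k=(\xi_k,\eta_k)$, with $0.9h_k<\xi_k<1.1h_k$ and $\eta_k\ge0$.

(b) $d^k=l_k(-1,\tau_k)$, with $l_k>0$ and $0<\tau_k<\min\{a_{k+1}/100,\ 1/B^k_{22}\}$.

(c) At $d^k$, the maximum in the model is attained only by $j(k)$.

(d) Every rejected trial point has a negative first coordinate.

By (a), the discs are disjoint, lie in $\{\xi>0\}$, and contain one iterate each. Every $b_k$ vanishes at all iterates and, by (d), at all rejected points. So the choice of $p_k$ does not affect $x^0,\dots,x^{k+1}$. Since $\xi_k\in I_k\cap I_{k-1}$,

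$$g^k_{j(k)}=(a_k,1),\qquad g^k_{j(k-1)}=(a_{k-1},1)+p_{k-1},\qquad p_{-1}:=0 .$$

Any trial step that leads from $x^k$ to a point $x^{k+1}$ as in (a) and (b) is accepted with $\rho\ge1$. Indeed, $f_{j(k)}$ decreases by $l_k(a_k-\tau_k)\ge Pred(d^k)$. The other objective decreases by at least $0.4h_ka_{k-1}-l_k\tau_k$, which is larger.

**The first iteration.** Take $x^0=(1,0)$, $d^0=\frac34(-1,\tau_0)$, $g=(a_0,1)$, $w=(\tau_0,1)$ and

$$B^0=ww^T+\frac{gg^T}{-g^Td^0}.$$

For small $\tau_0>0$ this matrix is positive definite, $B^0d^0=-g$, and (c) holds. So $d^0$ solves $P_0(\bar\Delta_0)$. Since $B^0_{22}$ stays bounded as $\tau_0\to0$, (b) holds for small $\tau_0$.

**The next matrix.** Suppose that $x^{k+1}$ has been constructed. Write

$$a=a_{k+1},\qquad\tau=\tau_k,\qquad w=(\tau,1),\qquad l=\xi_{k+1}-h_{k+2}.$$

Then $0.72\,\xi_{k+1}<l<1$. Since $w^Td^k=0$,

$$B^k-\frac{B^kd^k(d^k)^TB^k}{(d^k)^TB^kd^k}=r\,ww^T\qquad\text{with }0<r\le B^k_{22}.$$

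For $0<\tau'<\tau$ put

$$A=\frac{a-\tau}{1+\tau\tau'}>0,\qquad T=\frac{1+A\tau'}{l(\tau-\tau')},\qquad\bar d=l(-1,\tau').$$

By (b), $T>1/(l\tau)>r$. As $T$ stays bounded when $\tau'\to0$, we may fix $\tau'<\min\{a_{k+2}/100,\ 1/T\}$. Direct substitution gives

$$(a,1)+T(w^T\bar d)\,w+\frac Al\,\bar d=0 .$$

Hence $\bar d$ is the unique minimizer, on the ball of radius $\|\bar d\|$, of

$$q(d)=\max\{ad_1+d_2,\ a_kd_1+d_2\}+\tfrac12T(w^Td)^2 .$$

Only the first term of the maximum is active at $\bar d$.

For $0<t<\tau$ define

$$w_t=(\tau-t,1),\qquad\gamma=t\,l_k(T-r)\,w_t,\qquad p_k=\gamma-\frac{(d^k)^T\gamma}{2\|d^k\|^2}d^k .$$

Then $(d^k)^T\gamma=t^2l_k^2(T-r)>0$. By (c), and since $\xi_k,\xi_{k+1}\in I_k$, we have $v^k=p_k$ and $u^k=(d^k)^Tp_k=\frac12(d^k)^T\gamma>0$. So $\gamma^k=\gamma$, the first branch of (4) is used, and

$$B^{k+1}=r\,ww^T+(T-r)\,w_tw_t^T,\qquad B^{k+1}_{22}=T.$$

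As $t\to0$, we have $p_k\to0$, and the model at $x^{k+1}$ tends to $q$ uniformly on bounded sets. The initial radius $\beta_2\bar\Delta_{k+1}$ is continuous in $t$ and tends to infinity, because $B^{k+1}$ tends to a singular matrix. Hence there is a sequence $t\to0$ along which this radius has the form $2^i\|\bar d\|$ with an integer $i\ge1$.

Along this sequence the solution of $P_{k+1}(\|\bar d\|)$ tends to $\bar d$. For small $t$ it therefore satisfies (b) and (c) at index $k+1$, leads to a point satisfying (a) at index $k+2$, and is accepted. It remains to show that the larger radii are rejected.

**The rejected trials.** Let $d=(d_1,d_2)$ solve $P_{k+1}(\Delta)$ with $\Delta\ge2\|\bar d\|$. Put

$$\bar\tau=\tau-t(T-r)/T\in(0,\tau),\qquad z=\bar\tau d_1+d_2.$$

The second coordinate of $B^{k+1}d$ is $Tz$, and $d^TB^{k+1}d\ge Tz^2$ by convexity of the square. Therefore

$$Pred(d)\le-(a-\bar\tau)d_1-z-\tfrac12Tz^2\le-(a-\bar\tau)d_1+\tfrac12l\tau .$$

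The vector $\frac74l(-1,\tau)$ is feasible, and its predicted reduction tends to $\frac74l(a-\tau)$ as $t\to0$. Since $\tau<a/100$, it follows that $-d_1\ge1.7\,l\ge1.2\,\xi_{k+1}$ for small $t$, uniformly in $\Delta$. Thus $\xi_{k+1}+d_1\le-h_{k+3}$, as (d) requires.

If $d_2<0$, the second coordinate of (1) gives $Tz\ge-2$, so $d_2\ge z\ge-2l\tau$. Hence $d_2\ge-a$ in every case.

Let $j=j(k+1)$ and $N=4^{k+3}$, so that $a=e^{-4N}$. Since $\varphi_j(\xi_{k+1})\le a\xi_{k+1}\le a$,

$$f_j(x^{k+1}+d)-f_j(x^{k+1})\ge\varphi_j(-1/N)-2a=N^{-2}e^{-N}-2e^{-4N}>0 .$$

The trial is rejected. Fixing a sufficiently small $t$ in the above sequence completes the induction.

By (a) and (b), $x^k\to x^*=(0,\eta^*)$ with $0\le\eta^*<\infty$. Every $b_k$ vanishes near $x^*$, and their series converges in $C^1$. So $g_1(x^*)=g_2(x^*)=(0,1)$ and $s(x^*)=1$. □

**Result analysis** In this example every accepted step has $\rho\ge1$, and every update satisfies the secant equation with positive curvature. Nevertheless the steps become orthogonal to the gradients, and $B^k_{22}\to\infty$. The problem satisfies Assumption A. So, by Theorem 3, restoring Step 3 gives $s(x^k)\to0$ from the same $x^0$ and $B^0$.

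## 6 Conclusion

The adaptive trust region scheme with a common matrix has been made globally convergent without any hypothesis on its matrices. Under Assumption A, the differences from the earlier results are as follows.

(i) In [2] the matrices are assumed to be bounded. Theorem 3 keeps the same update, changes only the ratio test and the radius, and gives $s(x^k)\to0$.

(ii) The bounds in [10] deteriorate as the matrices grow. Theorem 4 gives the optimal order $\epsilon^{-2}$ for positive definite matrices of arbitrary growth, provided that their curvature along the last step is bounded.

(iii) Each of the two changes is justified by a counterexample. For secant updates, the new radius rule is eventually inactive under a Dennis–Moré type condition.

The analysis assumes exact arithmetic, and no numerical experiments are reported. It also uses Lipschitz continuity of the gradients. This follows from the standing assumption of [2], but is stronger than the $C^1$ hypothesis written in its Theorem 5. Whether a radius rule alone can handle arbitrary $C^1$ objectives, or constraints, is left open.
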